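# LSTM Neural Networks: a Width-Independent Converse for Input to State Stability under Arbitrary Input and Output Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the known Input-to-State Stability (ISS) conditions for Long Short Term Memory (LSTM) networks can be relaxed when the input and output gate weights are unrestricted. Let $f$ bound the forget gate, and let $\nu(U_c)$ be the optimally diagonally scaled spectral norm of the candidate matrix. The condition $\nu(U_c)\le 1-f$ is sufficient for ISS. It is shown to be necessary up to an absolute constant if $f\le 2/3$ or if $U_c$ has a nonnegative diagonal. The counterexamples keep the given matrix, the width and the activation functions, and they use no input. The largest admissible multiple of $U_c$ is thus known up to a constant, while approximating it within a factor below $\sqrt{\pi/2}$ is NP-hard.

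**Keywords:** LSTM, Input to State Stability, Converse Theorems, Diagonal Scaling.

## 1. Introduction

Recurrent networks used for identification and control are often trained under constraints that guarantee stability. For LSTMs, Bonassi et al. (2020) obtained an ISS condition involving the 1-norm of the candidate matrix $U_c$ and three gate bounds. Terzi et al. (2021) gave a 2-norm condition, whose gate bounds were refined by Yoshihara et al. (2025). De Carli et al. (2025) gave an $\infty$-norm condition that does not involve the output gate. For networks without gates, tests based on diagonal Lyapunov functions are discussed by Gokhale et al. (2026).

These LSTM conditions are only sufficient, and robust control does not settle how conservative they are. Diagonal scaling is exact against time-varying perturbations with memory (Shamma, 1994), but it loses an unbounded factor against constant gains (Treil). The gates of an LSTM belong to neither class. In an unforced network, each gate is a single sigmoid of an affine function of the state. A destabilizing switching sequence is therefore of no use unless the network can generate it with its own cells.

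It is proved here that diagonal scaling is nevertheless optimal up to an absolute constant, among conditions that hold for all input and output gates. This covers all matrices when the forget gate bound is at most $2/3$, as Bonassi et al. require, and all forget gate bounds when the diagonal is nonnegative.

The proof rests on two new results. First, $4m$ cells downstream of a strongly connected group of $m$ cells can draw their signal from that group and switch its gates so as to sustain an oscillation. Second, a large scaled norm is always witnessed by a fifth of the cells or by a single cycle. In the former case the remaining cells can do the switching, and the latter case is treated directly.

**Notation:** The vector $p$-norm and its induced norm are written $|\cdot|_p$, the spectral radius $\rho$, the Hadamard product $\circ$, and the logistic function $\sigma$. The vectors $e_j$ form the standard basis. For a real square matrix $U$, $U[S]$ is the principal submatrix on the index set $S$, and $U^{\rm off}$ is $U$ with its diagonal set to zero. The graph of $U$ has an edge $k\to j$ when $U_{jk}\ne0$. The *mean* of a simple cycle, loops included, is the geometric mean of the moduli of its entries. The largest mean is $\tau(U)$, which is zero if there is no cycle. A *scaling* $\Lambda$ is a positive diagonal matrix, and
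$$\nu(U)=\inf_\Lambda|\Lambda^{-1}U\Lambda|_2,\qquad d(U)=\max_j\max\{-U_{jj},0\}.$$

## 2. LSTM networks

### 2.1 State space form

A layer of $n$ cells, with input $u\in[-1,1]^{n_u}$ and state $\chi=(x,\xi)\in\mathbb R^n\times(-1,1)^n$, evolves as
$$
\begin{aligned}
x^+&=\sigma(W_fu+U_f\xi+b_f)\circ x+\sigma(W_iu+U_i\xi+b_i)\circ\tanh(W_cu+U_c\xi+b_c),\\
\xi^+&=\sigma(W_ou+U_o\xi+b_o)\circ\tanh(x^+).
\end{aligned}\tag{1}
$$
The three sigmoids are the forget, input and output gates. They are bounded by
$$\bar\sigma_*=\sigma\big(|[W_*\ U_*\ b_*]|_\infty\big)\in[1/2,1),\qquad *\in\{f,i,o\}.$$
The network is called *unforced* when $u=0$ and $b_c=0$.

### 2.2 Stability analysis

**Definition 1 (ISS, as in Bonassi et al., 2020).** Network (1) is ISS if there are $\beta\in\mathcal{KL}$ and $\gamma_u,\gamma_b\in\mathcal K_\infty$ such that, for all initial states, inputs, biases $b_c$ and times $t$,
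$$|\chi(t)|_2\le\beta(|\chi(0)|_2,t)+\gamma_u\big(\sup\nolimits_k|u(k)|_2\big)+\gamma_b(|b_c|_2).$$

In particular, the origin of the unforced network must be stable and must attract every trajectory. The condition of Bonassi et al. is
$$(1+\bar\sigma_o)\bar\sigma_f<1,\qquad(1+\bar\sigma_o)\bar\sigma_i|U_c|_1<1.\tag{2}$$
It forces $\bar\sigma_f<2/3$ and implies $\bar\sigma_f+\bar\sigma_i\bar\sigma_o|U_c|_1<1$. The argument of Terzi et al. extends as follows.

**Proposition 1.** Let $\|\cdot\|$ be a norm such that $\|Dv\|\le\|v\|$ for every diagonal $D$ with entries in $[0,1]$. If $\bar\sigma_f+\bar\sigma_i\bar\sigma_o\|U_c\|<1$, then (1) is ISS. In particular, (1) is ISS if
$$\bar\sigma_f+\bar\sigma_i\bar\sigma_o\,\nu(U_c)<1.\tag{3}$$

Since $\nu(U)\le|U|_p$ for $p=1,2,\infty$ (Appendix A), condition (3) contains those of Bonassi et al., Terzi et al. and De Carli et al. It can be checked by a linear matrix inequality: $\nu(U)<\gamma$ means that $U^TPU\prec\gamma^2P$ for some scaling $P$.

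**Definition 2.** Let $f\in[1/2,1)$. A matrix $U$ is *$f$-admissible* if every network (1) with $U_c=U$ and $\bar\sigma_f\le f$ is ISS. Its *margin* is
$$m_f(U)=\sup\{\lambda\ge0:\lambda U\text{ is $f$-admissible}\}.$$

For instance, (2) shows that $U$ is $\frac12$-admissible when $|U|_1\le\frac12$. The main result can now be stated. It is proved in Appendix D.

**Theorem 1.** There is an absolute constant $\kappa$ such that, for every $n$, every $U\in\mathbb R^{n\times n}$ and every $f\in[1/2,1)$,
$$\nu(U)\le1-f\ \Longrightarrow\ U\text{ is $f$-admissible}\ \Longrightarrow\ \nu(U)\le\kappa\min\{1,\,1-f+d(U)\}.$$

**Corollary 1.**

(a) If $f\le2/3$, or if $U$ has a nonnegative diagonal, then
$$\frac{1-f}{\nu(U)}\le m_f(U)\le3\kappa\,\frac{1-f}{\nu(U)}.$$

(b) Suppose that (3) remains sufficient for ISS when $\nu$ is replaced by a positively homogeneous function $\Psi\ge0$. Then $\Psi\ge\nu/(2\kappa)$.

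Part (a) is Theorem 1 applied to $\lambda U$. For (b), any $U$ with $\Psi(U)\le\frac12$ is $\frac12$-admissible, so that $\nu(U)\le\kappa$.

**Remark 1.** The counterexamples may have very large input and output gate weights. Theorem 1 therefore does not limit tests that exploit a finite bound on those weights. The constant $\kappa$ produced by the proof is very large, and it has not been optimized.

**Remark 2.** The term $d(U)$ cannot be dropped, because $-I$ is $f$-admissible for every $f$. Indeed, after one step each cell obeys $x_j^+=(\phi-g)x_j+r$, with $\phi\in[1-f,f]$, $g\in[0,1]$ and $|r|\le|(W_cu+b_c)_j|$. Here $|\phi-g|\le f$.

## 3. Destabilization by gating

The first tool turns the instability of a switched linear system into an oscillation of the unforced LSTM. It is proved in Appendix B.

**Theorem 2.** Let $f\in[1/2,1)$, and let $S$ be a set of $m\ge2$ cells such that $A=U[S]$ is irreducible. Assume that at least $4m$ cells outside $S$ are reachable from $S$ in the graph of $U$. Suppose that the products of the matrices
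$$fI+D_1AD_2,\qquad D_1,D_2\text{ diagonal with entries in }\{0,1\},\tag{4}$$
form an unbounded set. This holds whenever $\nu(A)\ge8$ or $\nu(A^{\rm off})\ge78(1-f)$.

Then there are $U_i,b_i,U_o,b_o$ such that the unforced network with $U_c=U$ and constant forget gate $f$ has a nonzero periodic orbit, although its origin is locally exponentially stable.

Theorem 2 spends four cells on switching for each cell that is switched. The second tool shows that this is affordable unless a single cycle accounts for $\nu(U)$. It is proved in Appendix C.

**Theorem 3.** Every real $N\times N$ matrix $U$ satisfies
$$\nu(U)\le2500\,\max\Big\{\tau(U),\ \max_{\#S\le N/5}\nu(U[S])\Big\},$$
where the empty set contributes zero.

**Remark 3.** Both terms in the maximum are at most $\nu(U)$. Neither can be omitted, as the cyclic permutation and the all-ones matrix show. Cycle means were used in a related way by Rump (1997) to bound the sign-real spectral radius.

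## 4. Examples

**The loss of the 1-norm.** Optimal weights in the 1-norm Lyapunov function of Bonassi et al. replace $|U|_1$ by $\nu_1(U)=\inf_\Lambda|\Lambda^{-1}U\Lambda|_1$. Since $\nu_1\le\sqrt n\,\nu$, in the cases of Corollary 1(a) the true margin exceeds $(1-f)/\nu_1(U)$ by a factor of at most $3\kappa\sqrt n$.

This order is attained. Let $U$ be a Sylvester–Hadamard matrix of order $n\ge2$, divided by $\sqrt n$. It is orthogonal and has the eigenvalue $1$, so $m_f(U)=1-f$ by Proposition 1 and Lemma 2. On the other hand $\nu_1(U)=\sqrt n$, the spectral radius of the matrix of its moduli.

**The failure of linearization.** Let $J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$, $U_c=\lambda J$ and $\bar\sigma_f\le f$. The nonzero eigenvalues of the unforced network at the origin are the roots of $(z-f_1)(z-f_2)+g\lambda^2$, with $0<f_1,f_2\le f$ and $0<g<1$. They lie inside the unit disc whenever $\lambda^2\le1-f^2$. Yet $m_f(J)\le\kappa(1-f)$. Checking all linearizations thus overestimates the margin by an unbounded factor as $f\to1$.

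**Hardness of the margin.** Given a nonzero square matrix $M$, let $c=\max s^TMs'$ over sign vectors $s,s'$, and set
$$B=\begin{bmatrix}M&-M\\-M&M\end{bmatrix},\qquad U=\begin{bmatrix}0&\mathbf 1\mathbf 1^T\\B&0\end{bmatrix}.$$
For indicator vectors one has $|\mathbf 1_I^TB\mathbf 1_{I'}|\le c$, and $\mathbf 1_I^TB\mathbf 1_{I'}=c$ for some $I,I'$. Define the norms
$$p(v)=\max_I|\mathbf 1_I^Tv|,\qquad q(v)=\max_j(v_j)_++\max_j(-v_j)_+.$$
Then $p(Bv)\le c\,q(v)$ and $q(\mathbf 1\mathbf 1^Tv)\le p(v)$. The norm $\|(v,v')\|=\max\{\sqrt c\,q(v),p(v')\}$ satisfies the hypothesis of Proposition 1 and gives $\|U\|\le\sqrt c$.

Conversely, the principal submatrix on the maximizing sets $I'$ (first block) and $I$ (second block) has the eigenvalue $\sqrt c$. Lemma 2 then gives $m_f(U)=(1-f)/\sqrt c$.

Approximating $\sqrt c$ within any fixed factor below $\sqrt{\pi/2}$ is NP-hard (Briët et al., 2017, Theorem 1.3). The same therefore holds for the margin, for each fixed $f$ and even for matrices with zero diagonal.

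## 5. Conclusions

For unrestricted input and output gates, the ISS margin of an LSTM has been determined up to an absolute constant, provided that $f\le2/3$ or that the diagonal of $U_c$ is nonnegative. In these cases the optimally weighted 1-norm test can be improved by a factor of order $\sqrt n$ and no more, and the scaled 2-norm test only by a constant. The best constant, the case of prescribed gate norms, and the exact order for long memory with a dominant negative diagonal remain open.

## Appendix A. Preliminary results

The following standard facts are used.

- **(F1)** $\tau(U)\le\nu(U)$, since scalings preserve cycle products. Also, $\nu(U)$ is the maximum of $\nu(U[K])$ over the strongly connected components $K$, since the other blocks can be scaled towards zero.
- **(F2)** Call $\Gamma=[a_j^Tb_k]$ a *multiplier* if all $|a_j|_2,|b_k|_2\le1$. Schur's inequality states that $|\Gamma\circ X|_2\le|X|_2$. Hence $\nu((\Gamma\circ U)[S])\le\nu(U[S])$ for every $S$.
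- **(F3)** By Grothendieck's inequality, every multiplier is $K_G$ times a convex combination of matrices $ss'^T$ with sign vectors $s,s'$. Here $K_G<1.783$ (Krivine, 1979).

The next lemma is the usual duality for diagonal scaling.

**Lemma 1.** For every $U$ there is a multiplier $\Gamma$ with $\rho(\Gamma\circ U)\ge\nu(U)$.

*Proof.* Assume $\nu=\nu(U)>0$. No diagonal $P\succeq0$ satisfies $\nu^2P-U^TPU\succ0$. Separating this cone of matrices from the positive definite cone gives a nonzero $Z\succeq0$ with $(UZU^T)_{jj}\ge\nu^2Z_{jj}$ for all $j$.

Write $Z_{jk}=v_j^Tv_k$, $w_k=|v_k|_2$ and $z_j=\sum_kU_{jk}v_k$, so that $|z_j|_2\ge\nu w_j$. Put $b_j=v_j/w_j$ and $a_j=\nu w_jz_j/|z_j|_2^2$, both being zero if $w_j=0$. Then $(\Gamma\circ U)w=\nu w$ with $w\ne0$. ∎

In particular, $\nu(U)\le|\Gamma\circ U|_p\le|U|_p$ for $p=1,\infty$.

*Proof of Proposition 1.* For every $v$ one has $\tanh v=Dv$ with a diagonal $D$ whose entries lie in $[0,1]$. Hence
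$$\|x^+\|\le\bar\sigma_f\|x\|+\bar\sigma_i\|U_c\|\,\|\xi\|+\|W_cu\|+\|b_c\|,\qquad\|\xi^+\|\le\bar\sigma_o\|x^+\|.$$
From time $1$ on, this is a scalar recursion with rate $\bar\sigma_f+\bar\sigma_i\bar\sigma_o\|U_c\|<1$, which gives ISS. For (3), take $\|v\|=|\Lambda^{-1}v|_2$ with $\Lambda$ nearly optimal. ∎

All networks constructed below have $W_*=0$, $U_f=0$ and $b_f=\sigma^{-1}(f)\mathbf 1$, so that $\bar\sigma_f=f$. Throughout, $\eta=1-f$.

**Lemma 2.** If $U$ is $f$-admissible, then $\rho(fI+U[S])\le1$ for every $S$.

*Proof.* Let the input and output gates both be constant, with values forming a diagonal matrix $D$. The Jacobian at the origin has the same nonzero eigenvalues as $fI+DUD$. Stability therefore gives $\rho(fI+DUD)\le1$. Now let $D$ tend to the indicator of $S$. ∎

## Appendix B. Proof of Theorem 2

**Step 1: the two criteria for unboundedness.** This step adapts the classical use of Grothendieck's inequality for lattice norms (Krivine, 1974). Suppose that the products of (4) are bounded. Let $\|v\|=\sup_P|Pv|_2$ over all products $P$, including the identity. Every product then has induced norm at most $1$.

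For diagonal sign matrices $\Sigma,\Sigma'$, splitting into positive and negative parts writes $\Sigma A\Sigma'$ as a sum of two differences of matrices (4). Thus $\|\Sigma A\Sigma'\|\le4$. Lemma 1 and (F3) give $\nu(A)\le4K_G<8$.

Next, if $D_1D_2=0$, then $Y=D_1AD_2$ satisfies $Y^2=0$ and $(fI+Y)^r=f^rI+rf^{r-1}Y$. For $r=\lfloor1/\eta\rfloor$ one has
$$r\eta(1-\eta)^{r-1}\ge\big(r/(r+1)\big)^r\ge1/e.$$
So any two such matrices $Y$ differ by at most $2e\eta$ in norm. Consequently $\|\Sigma\Pi A(I-\Pi)\Sigma'\|\le4e\eta$ for every binary diagonal $\Pi$.

The average of $\Pi A(I-\Pi)$ over all $\Pi$ is $A^{\rm off}/4$. Lemma 1 and (F3) now give $\nu(A^{\rm off})\le16eK_G\eta<78\eta$.

**Step 2: a nondegenerate periodic solution of the switched system.** Take products $P_q$ with $|P_q|_2\to\infty$ and $P_q/|P_q|_2\to Q$, and choose an entry $Q_{ab}\ne0$. Choose a walk $a=j_0\to j_1\to\dots\to j_L=b$ in $S$ that uses no loop and that enters and leaves every vertex of $S$.

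The matrices $G_l=fI+A_{j_lj_{l-1}}e_{j_l}e_{j_{l-1}}^T$ have the form (4), with $D_1=e_{j_l}e_{j_l}^T$ and $D_2=e_{j_{l-1}}e_{j_{l-1}}^T$. Up to scalar factors, $G_l^r\to e_{j_l}e_{j_{l-1}}^T$ as $r\to\infty$. If $q$ grows fast enough with $r$, then
$$P=P_qG_L^r\cdots G_1^r$$
is a scalar of diverging modulus times a matrix tending to $Qe_be_a^T$. This limit has rank one, with eigenvalue $Q_{ab}\ne0$ and eigenvector $Qe_b$.

Fix a large $r$. Then $P$ has a real, algebraically simple, strictly dominant eigenvalue $\varphi$ with $|\varphi|>1$. For its eigenvector $X_0$, the $j_l$-th entry of $G_l^r\cdots G_1^rX_0$ is nonzero for each $l=0,\dots,L$.

Replace $A$ by $\lambda A$ in every factor. These properties persist for $\lambda$ near $1$, and $\varphi(\lambda)$ is analytic. It is not constant. Otherwise the polynomial $\det(\varphi I-P(\lambda))$ would vanish identically, whereas $P(0)$ is a power of $fI$. Hence there is $\lambda_*<1$, close to $1$, with
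$$\varphi'(\lambda_*)\ne0,\qquad\varphi(\lambda_*)^{2k}f^{k'}=1$$
for some positive integers $k,k'$. From now on $X_0$ is the eigenvector at $\lambda_*$.

Repeat the switching word of $P$ $2k$ times, and append $k'$ steps with $D_1=D_2=0$. Let $T$ be the total length. The equations
$$X(t+1)=\big(fI+\lambda D_1(t)AD_2(t)\big)X(t)\quad(t\in\mathbb Z_T),\qquad X_0^TX(0)=|X_0|_2^2\tag{5}$$
then have a solution $(X,\lambda_*)$ with $X(0)=X_0$.

The Jacobian of (5) at this solution is invertible. Indeed, the monodromy matrix $\Xi(\lambda)$ has a simple eigenvalue crossing $1$ with nonzero derivative. A kernel vector satisfies $(\Xi-I)\dot X(0)+\dot\lambda\,\Xi'X_0=0$. Multiplying by the left eigenvector gives $\dot\lambda=0$, and the normalization then gives $\dot X=0$.

By construction, the solution also has the following property.

**(P)** Every diagonal entry of $D_1$ and of $D_2$ equals $1$ at some time. For every $j\in S$, the vector $D_2(t)X(t)$ is at some time a nonzero multiple of $e_j$.

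**Step 3: the gates.** List $4m$ *auxiliary* cells outside $S$, each receiving an edge from $S$ or from an earlier auxiliary cell. Assign the exponent $n_j=1$ to the cells of $S$, the exponents $2,\dots,4m+1$ to the auxiliary cells in order, and $4m+2$ to all others. For a small $\epsilon>0$, write
$$x_j=\epsilon^{n_j}p_j,\qquad\xi_j=\epsilon^{n_j}c_j.$$
For an auxiliary cell $k$, put
$$n_k'=\min\{n_j:U_{kj}\ne0\}<n_k,\qquad y_k=\sum_{j:\,n_j=n_k'}U_{kj}c_j.$$

Group the auxiliary cells in consecutive pairs $(a,b)$. Assign one pair to each of the $2m$ input and output gates of $S$. Each pair has its own constants $\alpha,\beta$ and its own signal
$$v=(\alpha c_a-\beta c_b-1)/\epsilon.$$
The pair will act as an expanding map with two branches, which can follow any binary itinerary, as in Smale's horseshoe. The gates are chosen as follows, with constants $\vartheta_k$ and a common bias $\zeta$.

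| Gate | Value |
|---|---|
| input gate of $S$ assigned to the pair | $\sigma(\zeta+(v-1)/\sqrt\epsilon)$ |
| output gate of $S$ assigned to the pair | $\sigma(v/\epsilon)$ |
| output gates of $a$ and $b$ | $\sigma((v+1)/\epsilon)$ and $\sigma((v-1)/\epsilon)$ |
| input gate of an auxiliary cell $k$ | $\sigma(\vartheta_ky_k+(n_k-n_k')\ln\epsilon)$ |
| input and output gates of the other cells | $\sigma(-1/\epsilon)$ and $1/2$ |

Every argument is affine in $\xi$, so these are gates of the form (1).

For the pair assigned to the input gate of cell $j$, set $s(t)=2D_1(t)_{jj}-1$. For the pair assigned to its output gate, set $s(t)=2D_2(t+1)_{jj}-1$. Substitute $v(t)=s(t)+\epsilon w(t)$ in the gates, and add the equations
$$\alpha c_a(t)-\beta c_b(t)-1=\epsilon s(t)+\epsilon^2w(t),\qquad X_0^Tp_S(0)=|X_0|_2^2.$$
Together with the unforced equations (1), written for $p$ and $c$, this is a square system in $\zeta$ and the $T$-periodic sequences $p,c,w$. Any solution gives a nonzero periodic orbit.

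**Step 4: the limit system.** As $\epsilon\to0$, the system converges uniformly on compact sets. On $S$ the limit is (5), with $X=p_S$, $\lambda=\sigma(\zeta)$ and $c_S=D_2p_S$. The cells that are neither in $S$ nor auxiliary obey $p_j^+=fp_j$ and $c_j=p_j/2$. The auxiliary cells obey
$$p_k(t+1)=fp_k(t)+e^{\vartheta_ky_k(t)}y_k(t),\tag{6}$$
and each pair obeys $\alpha c_a-\beta c_b=1$ together with
$$(c_a,c_b)(t+1)=\begin{cases}\big(\sigma(w(t))\,p_a(t+1),\ 0\big)&\text{if }s(t)=-1,\\ \big(p_a(t+1),\ \sigma(w(t))\,p_b(t+1)\big)&\text{if }s(t)=1.\end{cases}$$

Start from the solution of Step 2, and treat the auxiliary cells in order, maintaining $c_k\not\equiv0$. The sequence $y_k$ depends only on cells already treated, and $y_k\not\equiv0$. This follows from (P) if $n_k'=1$. Otherwise $y_k$ is a nonzero multiple of a single earlier $c_j$.

Equation (6) has the unique periodic solution
$$p_k(t)=\sum_{r\ge0}f^r\,e^{\vartheta_ky_k(t-1-r)}\,y_k(t-1-r).$$
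Give $\vartheta_k$ the sign of some nonzero value of $y_k$. As $|\vartheta_k|\to\infty$, the terms of that sign diverge while the sum of the others stays bounded. So $\vartheta_k$ can be fixed such that $p_k$ has a constant nonzero sign.

For the first cell $a$ of a pair, choose $\alpha$ with $\alpha p_a>1$ at all times. When $s(t)=-1$, the equations reduce to
$$\sigma(w(t))=\frac1{\alpha p_a(t+1)}\in(0,1).$$
This determines $c_a$, which never vanishes.

Then solve (6) for $p_b$, and choose $\beta$ with $\beta p_b>\alpha p_a-1$ at all times. When $s(t)=1$, the equations reduce to
$$\sigma(w(t))=\frac{\alpha p_a(t+1)-1}{\beta p_b(t+1)}\in(0,1).$$
Such a time exists by (P), so $c_b\not\equiv0$. The remaining cells are set to zero.

After eliminating $c$, the Jacobian of the limit system is block triangular in this order. Its diagonal blocks are the Jacobian of (5), copies of the cyclic shift minus $fI$, and nonzero scalars for the unknowns $w(t)$. It is therefore invertible. By invariance of the Brouwer degree, the system of Step 3 has a nearby solution for all small $\epsilon$.

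Finally, at $\xi=0$ all input gates tend to zero with $\epsilon$. The spectral radius of the Jacobian of the network at the origin thus tends to $f<1$. ∎

## Appendix C. Proof of Theorem 3

Different submatrices may have very different optimal scalings. The following lemma makes them comparable.

**Lemma 3.** Let $B$ be an $m\times m$ matrix with $|B_{jk}|\le1$ and $\nu(B)\le1$. Then all entries of $B^t$ have modulus at most $4^m2^t$.

*Proof.* For $h\in\mathbb R^m$, write $B^{(h)}=[2^{h_k-h_j}B_{jk}]$. Choose $h$ with $|B^{(h)}|_2\le3/2$, and order the indices so that $h$ is nondecreasing.

Let $\Delta_1\le\dots\le\Delta_m$ be the increments of the greatest convex minorant of $j\mapsto\sum_{l\le j}(h_l-2l)$ on $\{0,\dots,m\}$. Put $g=h-\Delta$. The sums $Z_i=\sum_{l\le i}(g_l-2l)$ are nonnegative. They vanish for $i=0$, for $i=m$, and whenever $\Delta_i<\Delta_{i+1}$.

If $Z_i=0$, then $g_i\le2i$ and $g_{i+1}\ge2i+2$, whenever these entries exist. If $\Delta_i=\Delta_{i+1}$, then $g_{i+1}-g_i=h_{i+1}-h_i\ge0$. Hence $g$ is nondecreasing, with values in $[2,2m]$.

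Suppose $\Delta_j>\Delta_k$. Then $Z_i=0$ for some $i$ with $k\le i<j$, so
$$g_j\ge\frac1{j-i}\sum_{l=i+1}^jg_l\ge i+1+j,\qquad g_k\le\frac1{i-k+1}\sum_{l=k}^ig_l\le k+i.$$
For such pairs, therefore, $|B^{(g)}_{jk}|\le2^{-(j-k+1)}$.

Now $B^{(g)}_{jk}=2^{\Delta_j-\Delta_k}B^{(h)}_{jk}$. The matrix $\Gamma=[2^{-|\Delta_j-\Delta_k|}]$ is positive semidefinite with unit diagonal, so $|\Gamma\circ B^{(h)}|_2\le3/2$ by (F2). The difference $B^{(g)}-\Gamma\circ B^{(h)}$ is supported on the pairs with $\Delta_j>\Delta_k$, where its entries have modulus at most $2^{-(j-k+1)}$. Its absolute row and column sums are at most $1/2$, and so is its 2-norm.

Thus $|B^{(g)}|_2\le2$. Undoing the scaling multiplies entries by at most $4^m$. ∎

By homogeneity, it suffices to prove $\nu(U)\le2500$ when both terms of the maximum are at most $1$. Let $\phi_j$ be the largest modulus of the product along a walk ending at $j$, where the empty walk counts as $1$. It is finite because $\tau(U)\le1$, and $|U_{jk}|\phi_k\le\phi_j$. After scaling by $\phi$, all entries of $U$ have modulus at most $1$. This settles the case $N\le2500$.

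Otherwise let $k=\lfloor N/5\rfloor\ge500$, and take $M=\Gamma\circ U$ from Lemma 1. By (F2) and Lemma 3, the entries of $M[S]^{k-1}$ have modulus at most $8^k$ whenever $\#S\le k$.

An entry of $M^{k-1}$ is a sum over walks that visit at most $k$ vertices. Let $F(S)$ be the part of this sum coming from walks contained in $S$. Then $|F(S)|\le8^k$ for $\#S\le k$. By inclusion–exclusion, the entry equals
$$\sum_{\#S\le k}\ \sum_{S'\subseteq S}(-1)^{\#(S\setminus S')}F(S'),$$
a sum of at most $3^N$ terms. Since $N\le5k+4$ and $k\ge500$,
$$\nu(U)^{k-1}\le|M^{k-1}|_\infty\le N3^N8^k\le81(5k+4)\,1944^k\le2500^{k-1}.\qquad∎$$

## Appendix D. Proof of Theorem 1

A negative cycle of length two needs a separate construction. Recall the matrix $J$ of Section 4.

**Lemma 4.** There is an absolute constant $\delta\in(0,1/20]$ with the following property. Suppose that $\eta\le\delta^2$ and that, for a set $S$ of two cells and a scaling $\Lambda$,
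$$U[S]=\mu\Lambda(J+E)\Lambda^{-1},\qquad|E|_2\le\delta,\qquad\mu>\eta/\delta.$$
Then $U$ is not $f$-admissible.

*Proof.* Put $G(z)={\rm diag}\big(\sigma(2z_1-2z_2),\sigma(2z_1+2z_2)\big)$ and $\Phi(z)=G(z)Jz$. The positive definite function $V=z_1^2/2+\int_0^{z_2}se^{-2s}ds$ satisfies
$$\nabla V\cdot\Phi=\tfrac12z_1z_2\,e^{z_1-z_2}\big({\rm sech}(z_1-z_2)-{\rm sech}(z_1+z_2)\big)\ge0.$$
Equality holds only on the axes, and $\Phi$ is transverse to them away from the origin. By LaSalle's principle, the origin is asymptotically stable for $\dot z=-\Phi(z)$.

The converse Lyapunov theorem (Massera, 1956) gives a smooth positive definite $\tilde V$ on a ball $|z|_2\le r\le1$, with $\nabla\tilde V\cdot\Phi>0$ for $z\ne0$. Let $c_0$ be the minimum of $\tilde V$ on $r/2\le|z|_2\le r$, and put
$$\Omega=\{|z|_2\le r:\tilde V(z)<c_0\}\subset\{|z|_2<r/2\}.$$
On the rest of the ball, $\nabla\tilde V\cdot\Phi\ge c_1>0$. All these objects are independent of $U$ and $f$.

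Let $h=\eta/\delta\le\delta$. Give the cells of $S$ the constant output gate $o=h/\mu<1$. Give all other cells the constant output gate $\epsilon^2$ and any input gate. Write $x_S=\epsilon\Lambda z$ and $\xi_S=o\epsilon\Lambda\hat z$, and take $G(\hat z)$ as the input gates of $S$.

Consider trajectories on which $\xi$ equals the output gate times $\tanh x$ from time $0$ on. Then
$$\hat z=(\epsilon\Lambda)^{-1}\tanh(\epsilon\Lambda z),\qquad(\epsilon\Lambda)^{-1}(U\xi)_S=h(J+E)\hat z+O(\epsilon),$$
uniformly in the other cells. Since $f=1-h\delta$, for small $\epsilon$ it follows that
$$
\begin{aligned}
|z^+-z|_2&\le2h|z|_2+h\delta&&\text{for all }z,\\
|z^+-z-h\Phi(z)|_2&\le3h\delta&&\text{for }|z|_2\le1.
\end{aligned}
$$

Let $z\notin\Omega$. If $|z|_2>r$, then $|z^+|_2\ge(1-2\delta)r-\delta^2$. If both $z$ and $z^+$ lie in the ball, Taylor's formula gives $\tilde V(z^+)\ge\tilde V(z)+h(c_1-c_2\delta)$ with an absolute constant $c_2$. For a small enough absolute $\delta$, therefore, $z^+\notin\Omega$ in every case. A trajectory starting outside the neighbourhood $\Omega$ thus does not converge to the origin. ∎

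The first implication of Theorem 1 follows from (3), because $\bar\sigma_i\bar\sigma_o<1$.

For the second, let $U$ be $f$-admissible and put $\theta=\eta+d(U)$. Lemma 2 gives $-2\le U_{jj}\le\eta$, so $|U_{jj}|\le\theta\le3$. It therefore suffices to bound $\nu(U)$ by an absolute multiple of $\theta$. By (F1), choose a strongly connected component $K$, of size $N$, with $\nu(U[K])=\nu(U)$.

**Small sets.** Let $S\subseteq K$ with $\#S\le N/5$. Each strongly connected component of $U[S]$ with $m\ge2$ cells reaches at least $N-m\ge4m$ other cells. Theorem 2 and (F1) give $\nu(U[S]^{\rm off})\le78\eta$. Adding the diagonal yields
$$\nu(U[S])\le79\,\theta.\tag{7}$$

**Selection of a cycle.** If $K$ contains no cycle, then $\nu(U)=0$. Otherwise let $\omega=\delta/3$, and choose a simple cycle in $K$, of length $\ell$ and mean $\mu$, that maximizes $\mu\,\omega^{10\ell/N}$. Then
$$\tau(U[K])\le\omega^{-10}\mu.\tag{8}$$
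If $\ell=1$, then $\mu\le\theta$. If $\ell\le N/5$, then $\mu\le79\theta$ by (7) and (F1).

Assume now that $\ell\ge2$ and $\ell>N/5$, and let $S$ be the vertex set of the cycle. After a scaling, $U[S]=\mu(R+E)$, where $R$ is a signed cyclic permutation and $E$ holds the remaining entries.

A nonzero entry $E_{jk}$ closes a simple cycle of some length $q<\ell$ with $q-1$ edges of the chosen cycle. The mean of this shorter cycle is $\mu|E_{jk}|^{1/q}$. By maximality, and since $\max\{q,\ell-q\}>N/10$,
$$|E_{jk}|\le\omega^{10q(\ell-q)/N}\le\omega^{\min\{q,\ell-q\}}.$$
Each row and each column has one position for each $q$. Hence $|E|_2\le2\omega/(1-\omega)\le\delta$. The eigenvalues $z$ of $R+E$ therefore satisfy $1-\delta\le|z|\le1+\delta$.

**Case 1: $\ell\ge3$, or $\ell=2$ and $R$ is symmetric.** Here ${\rm tr}\,R=0$ and ${\rm tr}\,R^2\ge0$. Writing $\langle\cdot\rangle$ for the average over the eigenvalues, one has $\langle{\rm Re}\,z\rangle\ge-\delta$ and $\langle{\rm Re}(z^2)\rangle\ge-2\delta-\delta^2$. It follows that
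$$\langle({\rm Re}\,z)^2\rangle=\tfrac12\big\langle|z|^2+{\rm Re}(z^2)\big\rangle\ge\tfrac12-2\delta\ge0.4.$$
Thus $\langle|{\rm Re}\,z|\rangle\ge0.4/1.05>0.38$, and $\langle\max\{{\rm Re}\,z,0\}\rangle>(0.38-0.05)/2>1/7$. Some eigenvalue of $U[S]$ has real part above $\mu/7$, and Lemma 2 gives $\mu\le7\eta$.

**Case 2: $\ell=2$ and $R=\pm J$.** Exchanging the two cells if necessary, $R=J$. If $\eta\le\delta^2$, Lemma 4 gives $\mu\le\eta/\delta$. Otherwise Lemma 2 gives $(1-\delta)\mu\le2$, so $\mu\le3\le3\eta/\delta^2$.

In every case $\mu\le3\theta/\delta^2$. Theorem 3 applied to $U[K]$, together with (7) and (8), gives
$$\nu(U)\le7500\,\delta^{-2}\omega^{-10}\,\theta.$$
Since $\theta\le3\min\{1,\theta\}$, the theorem follows. ∎
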